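\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\bar\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathrm{dom}\,}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The price of restart in the proximal bundle method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-cut version of the modern proximal bundle method discards its model whenever the prox center moves. This paper asks what that restart costs. For convex smooth composite problems and the best constant parameters, the complexity of finding a $\eps$-solution is shown to be at least of order $\eps^{-1}$ with the restart, and exactly of order $\eps^{-3/5}$ without it. Removing the restart preserves the optimal complexity for nonsmooth problems and improves the known bound for every H\"older class in between. If, in addition, the stepsizes grow linearly and each cycle has one iteration, the method is optimal for all of these classes. Accelerated rates are thus available within the non-accelerated inexact proximal point framework.
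\end{abstract}

\section{Introduction}\label{sec:intro}

Proximal bundle (PB) methods \cite{lemarechal,wolfe} are a standard tool for convex composite problems
\begin{equation}\label{eq:prob}
\phi_*:=\min_{x\in\R^n}\{\phi(x):=f(x)+h(x)\},
\end{equation}
where $f:\R^n\to\R$ is convex and accessed through a first-order oracle, and $h$ is a proper closed convex function whose proximal mapping is available. These methods proceed in cycles. During a cycle, the prox center stays fixed while a lower model of $f$ is refined. When the model passes a test, the center moves to the last iterate.

For smooth $f$, the established complexity of such methods is that of gradient descent, namely $\cO(\eps^{-1})$ up to a logarithm. Paper \cite{diaz} proves this for the classical PB method. Paper \cite{LM24} proves it for the modern proximal bundle (MPB) method of \cite{LM21,LM24}, and also introduces the one-cut model studied here. The recent work \cite{LZ26} obtains $\cO(\eps^{-2/(1+\nu)})$ when the gradient of $f$ is $\nu$-H\"older continuous. Faster rates, including the optimal ones, have been obtained by adding Nesterov's extrapolation or averaging of points to a bundle method \cite{FS25,lan15,LMZ25,LinZhang,ZYYW}. The closest work in spirit is \cite{FS24}, which retains cuts between cycles and obtains a bound of order $\eps^{-4/5}$. There the modeled function is piecewise linear and the constants depend on its geometry.

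Our starting point is the analogy drawn by Liang \cite{liang25}. He places a restarted accelerated gradient method in the accelerated hybrid proximal extragradient (A-HPE) framework \cite{MS13}, places MPB in its non-accelerated counterpart HPE \cite{SS99}, and concludes that MPB is itself a restart scheme, since it rebuilds its model in every cycle. On the accelerated side of this analogy the restart is free, in the sense that the complexity has the same order with or without it. We ask whether the restart is also free on the bundle side.

Our main contribution is a sharp answer for the one-cut model. Let $f$ be $L$-smooth, let $D$ bound the initial distance to the solution set, and put $Q=LD^2/\eps$. With the restart, MPB needs $\Omega(Q)$ iterations for every choice of its two constant parameters. If the model is simply carried over to the next cycle, the complexity under the best constant parameters becomes
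\[
\Theta\bigl(Q^{3/5}\bigr)
\]
(Corollary~\ref{cor:main} and Theorem~\ref{thm:lower}). The gain comes from an amortized analysis. Existing analyses charge about $\lam L$ iterations to each of the $K$ cycles, where $\lam$ is the stepsize. We show that without the restart all $K$ cycles together take only $\cO(K+\lam LK^{1/3})$ iterations, apart from a logarithmic start-up cost (Theorem~\ref{thm:main}). The same theorem lowers the H\"older exponent from $2/(1+\nu)$ to $6/(3+7\nu)$.

A second contribution concerns the remaining gap between $3/5$ and the optimal exponent $1/2$. It closes when the stepsizes grow linearly and each cycle is stopped after one iteration (Theorem~\ref{thm:opt}). The resulting rates are the known optimal ones \cite{lan12,nesterov83,nesterov15}. What is new is that they are reached by an instance of HPE that calls the oracle only at the initial point and at solutions of bundle subproblems.

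\subsection{Basic definitions and notation}

The oracle returns $f(v)$ and $f'(v)\in\partial f(v)$, and we write $\ell_f(\cdot;v):=f(v)+\inner{f'(v)}{\cdot-v}$. The $\eta$-subdifferential is denoted by $\partial_\eta$. We fix a solution $x_*$ of \eqref{eq:prob}, an initial point $w_0\in\dom h$, and a positive number $D\ge\|w_0-x_*\|$. A $\eps$-solution is a point $x$ with $\phi(x)-\phi_*\le\eps$. From Section~\ref{sec:main} on, the constants in $\cO(\cdot)$ and $\Omega(\cdot)$ are universal.

As in \cite{DGN,nesterov15}, we express smoothness through a pair $\bar L>0$, $\xi\ge0$ such that
\begin{equation}\label{eq:A}
f(u)\le \ell_f(u;v)+\frac{\bar L}{2}\|u-v\|^2+\xi\qquad\forall u,v\in\dom h.
\end{equation}
An $L$-smooth function satisfies \eqref{eq:A} with $(\bar L,\xi)=(L,0)$. We call $f$ \emph{$(M,L)$-hybrid} \cite{LM24} if $\|f'(u)-f'(v)\|\le2M+L\|u-v\|$ on $\dom h$. In that case \eqref{eq:A} holds with
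\begin{equation}\label{eq:hybrid}
\text{any }\bar L>L\quad\text{and}\quad\xi=2M^2/(\bar L-L).
\end{equation}
We call $f$ \emph{$(\nu,L_\nu)$-H\"older}, where $\nu\in[0,1]$, if $\|f'(u)-f'(v)\|\le L_\nu\|u-v\|^\nu$ on $\dom h$. By \cite[Lemma 2]{nesterov15}, \eqref{eq:A} then holds with
\begin{equation}\label{eq:holder}
\text{any }\xi>0\quad\text{and}\quad\bar L=L_\nu^{2/(1+\nu)}\xi^{-(1-\nu)/(1+\nu)}.
\end{equation}
Finally, we set $Q:=LD^2/\eps$, $P:=M^2D^2/\eps^2$, and $Q_\nu:=L_\nu D^{1+\nu}/\eps$.

\section{MPB without restart}\label{sec:main}

This section recalls how a single cycle works, states the method without restart, and bounds the total length of its cycles.

\subsection{Review of the one-cut scheme}

Given a prox center $w$ and a stepsize $\lam>0$, a cycle approximately minimizes
\[
\psi(u):=\phi(u)+\frac1{2\lam}\|u-w\|^2 .
\]
The one-cut scheme of \cite{LM24} does so with an affine model, at the cost of one oracle call and one proximal mapping of $h$ per iteration.

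\begin{algorithm}[H]
\caption{One-cut cycle}\label{alg:cycle}
\begin{algorithmic}
\REQUIRE center $w$, parameters $\lam,\kappa>0$, tolerance $\delta\in(0,\infty]$, affine $\Gamma_0\le f$, and $x_0\in\dom h$; set $\tau=\kappa/(1+\kappa)$
\FOR{$j=1,2,\cdots$}
\STATE {\bf 1.} Set $\Gamma_j=\tau\Gamma_{j-1}+(1-\tau)\ell_f(\cdot;x_{j-1})$;
\STATE {\bf 2.} Compute the minimizer $x_j$ and the minimum value $m_j$ of
\begin{equation}\label{eq:sub}
\Psi_j(u):=\Gamma_j(u)+h(u)+\frac1{2\lam}\|u-w\|^2;
\end{equation}
\STATE {\bf 3.} Stop if $t_j:=\psi(x_j)-m_j=f(x_j)-\Gamma_j(x_j)\le\delta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We consider two initializations. A \emph{cold start} takes $x_0=w$ and $\Gamma_0=\ell_f(\cdot;w)$, so that $\Gamma_1=\ell_f(\cdot;w)$. A \emph{warm start} takes a given $\Gamma_0$ and defines $x_0$ and $m_0$ by step 2 with $j=0$. We put $j_0=1$ for a cold start and $j_0=0$ for a warm start. In both cases, $x_j$ minimizes $\Psi_j$ for all $j\ge j_0$.

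The next three lemmas concern one cycle, and their proofs are given in the Appendix. The first is the basic estimate behind the analysis in \cite{LM24}.

\begin{lemma}\label{lem:basic}
The following statements hold for every $j\ge j_0$:
\begin{itemize}
\item[(a)] $m_j+\|u-x_j\|^2/(2\lam)\le\Psi_j(u)\le\psi(u)$ for every $u$;
\item[(b)] if \eqref{eq:A} holds and $\kappa\ge\lam\bar L$, then $\kappa(m_{j+1}-m_j)\ge t_{j+1}-\xi$;
\item[(c)] if moreover $\xi=0$, then $\psi(x_{j+1})\le\psi(x_j)$.
\end{itemize}
\end{lemma}

Step 3 is the model-error test used in \cite{LZ26}. The description of MPB in \cite{liang25} has the \emph{best-point test} $\min_{0\le i\le j}\psi(x_i)-m_j\le\delta$ instead. By (c), the two tests coincide in warm-started cycles on smooth problems.

\begin{lemma}\label{lem:exp}
Assume \eqref{eq:A}, $\kappa\ge\max\{1,\lam\bar L\}$, and $2\xi\le\delta<\infty$. If $i\ge j_0$ and $t_j>\delta$ for all $j_0<j\le i$, then
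\[
m_i-m_{j_0}\ge\delta\left(e^{(i-j_0)/(5\kappa)}-1\right).
\]
In particular, the cycle is finite.
\end{lemma}

\begin{lemma}\label{lem:cold}
Assume \eqref{eq:A} and $\kappa\ge\max\{1,\lam\bar L\}$. After a cold start, we have
\[
\min\psi-m_1\le\frac{1+4\kappa^2}{2\lam}\|w-x_*\|^2+2\kappa\xi .
\]
\end{lemma}

\subsection{The algorithm}

The framework of \cite{LM24} requires the first model of a cycle to lie between $\ell_f(\cdot;w)$ and $f$. For an affine model, this forces a cold start in every cycle. We refer to the resulting method as \emph{restart MPB}. The method below differs from it only in how the cycles $k\ge2$ are initialized.

\begin{algorithm}[H]
\caption{MPB without restart}\label{alg:main}
\begin{algorithmic}
\REQUIRE initial point $w_0\in\dom h$, positive parameters $\{\lam_k\}$ and $\{\kappa_k\}$, and tolerance $\delta\in(0,\infty]$
\FOR{$k=1,2,\cdots$}
\STATE {\bf 1.} Call Algorithm~\ref{alg:cycle} with $(w,\lam,\kappa)=(w_{k-1},\lam_k,\kappa_k)$, using a cold start if $k=1$ and a warm start from the last model of the previous call if $k\ge2$;
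\STATE {\bf 2.} Let $N_k$ be the number of iterations of this call, and set
\[
w_k=x_{N_k},\qquad u_k=\frac{w_{k-1}-w_k}{\lam_k},\qquad \eta_k=t_{N_k}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

A warm start adds one oracle call and one proximal mapping to a cycle, so the total work is proportional to $\sum_kN_k$. Let $H_k:=\Gamma_{N_k}+h$ be the last composite model of cycle $k$. Then
\begin{equation}\label{eq:H}
H_k\le\phi,\qquad u_k\in\partial H_k(w_k),\qquad \eta_k=\phi(w_k)-H_k(w_k)\in[0,\delta].
\end{equation}
With $\tilde w_k=w_k$, it follows that
\begin{equation}\label{eq:hpe}
u_k\in\partial_{\eta_k}\phi(\tilde w_k),\qquad
\|\lam_ku_k+\tilde w_k-w_{k-1}\|^2+2\lam_k\eta_k\le2\lam_k\delta,\qquad
w_k=w_{k-1}-\lam_ku_k .
\end{equation}
These are the conditions defining HPE in \cite{liang25}, with the stepsize allowed to vary.

All our upper bounds rest on the three inequalities below. The first is the usual HPE estimate. The other two link consecutive cycles and use the absence of a restart.

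\begin{lemma}\label{lem:outer}
Define $G_k:=\phi(w_k)-\phi_*-\eta_k$, $d_k:=\|w_k-x_*\|$, and $\tau_k:=\kappa_k/(1+\kappa_k)$. For every $k\ge1$,
\begin{equation}\label{eq:o1}
G_k+\frac{\lam_k}2\|u_k\|^2\le\frac{d_{k-1}^2-d_k^2}{2\lam_k}.
\end{equation}
For every $k\ge2$, with $m_j$ referring to cycle $k$,
\begin{align}
G_k+\lam_k\|u_k\|^2&\le G_{k-1}+(1-\tau_k^{N_k})\eta_{k-1},\label{eq:o2}\\
\frac{\lam_k}2\|u_k\|^2+m_{N_k}-m_0&\le\frac{\lam_k}2\|u_{k-1}\|^2+(1-\tau_k^{N_k})\eta_{k-1}.\label{eq:o3}
\end{align}
\end{lemma}
\begin{proof}
Write $(N,\lam,\tau)=(N_k,\lam_k,\tau_k)$. By \eqref{eq:sub} and \eqref{eq:H},
\begin{equation}\label{eq:mN}
m_N=H_k(w_k)+\frac\lam2\|u_k\|^2=\phi_*+G_k+\frac\lam2\|u_k\|^2 .
\end{equation}
Hence Lemma~\ref{lem:basic}(a) with $u=x_*$ gives \eqref{eq:o1}.

Let $k\ge2$. Step 1 of Algorithm~\ref{alg:cycle} implies
\begin{equation}\label{eq:cap}
\Gamma_j\le\tau\Gamma_{j-1}+(1-\tau)f .
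\end{equation}
Since $\Gamma_0+h=H_{k-1}$, we obtain $H_k\le\tau^NH_{k-1}+(1-\tau^N)\phi$. Lemma~\ref{lem:basic}(a) with $u=w_{k-1}$ therefore yields
\begin{equation}\label{eq:center}
m_N+\frac\lam2\|u_k\|^2\le H_k(w_{k-1})\le H_{k-1}(w_{k-1})+(1-\tau^N)\eta_{k-1}.
\end{equation}
In view of \eqref{eq:mN} and $H_{k-1}(w_{k-1})=\phi_*+G_{k-1}$, this is \eqref{eq:o2}. Finally, $u_{k-1}\in\partial H_{k-1}(w_{k-1})$ implies
\[
m_0\ge\min_{v\in\R^n}\left\{H_{k-1}(w_{k-1})+\inner{u_{k-1}}{v}+\frac{\|v\|^2}{2\lam}\right\}=H_{k-1}(w_{k-1})-\frac\lam2\|u_{k-1}\|^2,
\]
and combining this with \eqref{eq:center} proves \eqref{eq:o3}.
\end{proof}

\subsection{Complexity analysis}

Throughout this subsection we assume \eqref{eq:A} and
\begin{equation}\label{eq:par}
\lam_k\equiv\lam,\qquad\kappa_k\equiv\kappa\ge\max\{1,\lam\bar L\},\qquad\delta=\eps/2,\qquad\xi\le\eps/4 .
\end{equation}
We use the quantities
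\[
K:=\left\lceil\frac{D^2}{\lam\eps}\right\rceil,\quad
\sigma:=\frac1\kappa+\frac\xi\delta,\quad
z_k:=\frac{N_k-1}{\kappa},\quad
V_k:=\frac\lam2\|u_k\|^2,\quad
W_k:=\frac1\delta\left(V_k+\frac{\eta_k}\kappa\right).
\]
Thus $z_k$ counts the failed tests of cycle $k$ in units of $\kappa$. The first result shows that a long cycle must be paid for by a decrease of $W_k$.

\begin{lemma}\label{lem:energy}
There is a universal constant $c>0$ such that, for every $k\ge2$,
\[
c\,(z_k^2+z_k^4)\le W_{k-1}-W_k+7\sigma^2 .
\]
\end{lemma}
\begin{proof}
Write $N=N_k$, $z=z_k$, and $S=m_{N-1}-m_0$. Lemma~\ref{lem:basic}(b) gives $m_N-m_0\ge S+(\eta_k-\xi)/\kappa$. Since $1-\tau\le1/\kappa$ and $\tau\ge e^{-1/\kappa}$, we have
\[
1-\tau^N=(1-\tau)+\tau(1-\tau^{N-1})\le\frac1\kappa+1-e^{-z}.
\]
Substituting these two bounds into \eqref{eq:o3}, and using $\eta_{k-1}\le\delta$ and $\xi/(\kappa\delta)\le\sigma^2$, we obtain
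\begin{equation}\label{eq:W}
W_{k-1}-W_k\ge\frac S\delta-1+e^{-z}-\sigma^2 .
\end{equation}
The tests at $j=1,\dots,N-1$ have failed, so Lemmas~\ref{lem:basic}(b) and \ref{lem:exp} imply
\[
S/\delta\ge\max\left\{z-\sigma z,\ e^{z/5}-1\right\}.
\]
Suppose $z\le10$. The inequality $e^{-z}\ge(2-z)/(2+z)$ gives $z-1+e^{-z}\ge z^2/12$, and we also have $\sigma z\le z^2/24+6\sigma^2$. The right-hand side of \eqref{eq:W} is thus at least $z^2/24-7\sigma^2$, while $z^2+z^4\le101z^2$. If $z>10$, the right-hand side is at least $e^{z/5}-2-\sigma^2\ge e^{z/5}/2-\sigma^2$, and $z^2+z^4=\cO(e^{z/5})$. The claim follows in both cases.
\end{proof}

We next show that little of $W_k$ is left to pay for late cycles. The weighted summation in the proof is the one used by G\"uler \cite{guler} for the exact proximal point method. Here its error term involves the cycle lengths themselves, which allows it to be absorbed.

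\begin{proposition}\label{prop:moment}
For every integer $2\le T\le K$, we have
\[
\sum_{k=2}^Tk^2(z_k^2+z_k^4)=\cO(K+\sigma^2T^3).
\]
\end{proposition}
\begin{proof}
Summing \eqref{eq:o1} gives
\begin{equation}\label{eq:sumG}
\sum_{k=1}^T(G_k+V_k)\le\frac{D^2}{2\lam}\le K\delta .
\end{equation}
Since $1-\tau^{N_k}\le N_k/\kappa\le z_k+\sigma$, inequality \eqref{eq:o2} implies $G_k-G_{k-1}+2V_k\le\delta(z_k+\sigma)$. Multiplying by $k-1$ and summing over $k=2,\dots,T$, we get
\[
TG_T-\sum_{k=1}^TG_k+2\sum_{k=1}^T(k-1)V_k\le\delta\sum_{k=2}^Tk(z_k+\sigma).
\]
We add \eqref{eq:sumG} and use $G_T\ge-\delta$, $T\le K$, $k\le2k-1$, and $\eta_k/\kappa\le\sigma\delta$. This gives
\[
\sum_{k=1}^TkW_k\le2K+\sum_{k=2}^Tkz_k+2\sigma T^2 .
\]
Since $W_k\ge0$, summation by parts shows that $\sum_{k=2}^Tk^2(W_{k-1}-W_k)\le4\sum_{k=1}^TkW_k$. Hence, by Lemma~\ref{lem:energy},
\[
c\sum_{k=2}^Tk^2(z_k^2+z_k^4)\le8K+4\sum_{k=2}^Tkz_k+8\sigma T^2+7\sigma^2T^3 .
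\]
The result now follows from $4kz_k\le(c/2)k^2z_k^2+8/c$, $2\sigma T^2\le T+\sigma^2T^3$, and $T\le K$.
\end{proof}

We can now bound the total number of iterations.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A} and \eqref{eq:par}. Then one of the points $w_1,\dots,w_K$ generated by Algorithm~\ref{alg:main} is a $\eps$-solution, and
\begin{equation}\label{eq:total}
\sum_{k=1}^KN_k=\cO\left(K+\kappa K^{1/3}+\frac{\kappa K\xi}{\eps}+\kappa\ln\kappa\right).
\end{equation}
\end{theorem}
\begin{proof}
Summing \eqref{eq:o1} over $k\le K$ shows that $G_k\le\delta$ for some $k\le K$. For this $k$ we have $\phi(w_k)-\phi_*=G_k+\eta_k\le\eps$.

If $N_1\ge2$, then Lemma~\ref{lem:exp} with $i=N_1-1$, the bound $m_i\le\min\psi$, and Lemma~\ref{lem:cold} give
\[
e^{(N_1-2)/(5\kappa)}\le1+(1+4\kappa^2)K+\kappa\le7\kappa^2K .
\]
Thus $N_1=\cO(\kappa\ln\kappa+\kappa K^{1/3})$.

We split the remaining indices into the blocks $I_T=\{k:T/2<k\le\min\{T,K\}\}$, where $T=2,4,8,\dots$ and $T<2K$. By Proposition~\ref{prop:moment},
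\[
\sum_{k\in I_T}(z_k^2+z_k^4)=\cO\left(K/T^2+\sigma^2T\right).
\]
Since $|I_T|\le T$ and $\sigma\le3/2$, H\"older's inequality with exponents $4$ and $2$ yields, respectively,
\[
\sum_{k\in I_T}z_k=\cO\left((KT)^{1/4}+T\right),\qquad
\sum_{k\in I_T}z_k=\cO\left((K/T)^{1/2}+\sigma T\right).
\]
We use the first bound for $T\le K^{1/3}$ and the second for $T>K^{1/3}$. The sums over $T$ are geometric, so $\sum_{k=2}^Kz_k=\cO(K^{1/3}+\sigma K)$. As $N_k=1+\kappa z_k$ and $\kappa\sigma=1+2\kappa\xi/\eps$, this proves \eqref{eq:total}.
\end{proof}

\begin{corollary}\label{cor:main}
Algorithm~\ref{alg:main} with $\delta=\eps/2$ and constant $(\lam,\kappa)$ has the following iteration-complexities.
\begin{itemize}
\item[(a)] Let $f$ be $(M,L)$-hybrid with $Q+P\ge1$, let $\eps/(M^2+\eps L)\le\lam\le D^2/\eps$, and let $\kappa=8\lam(L+M^2/\eps)$. Then the complexity is
\begin{equation}\label{eq:cor}
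\cO\left(K+\frac{Q}{K^{2/3}}+P+\frac{(Q+P)\ln(2+Q+P)}{K}\right).
\end{equation}
For $\lam=(Q+P)^{-3/5}D^2/\eps$, this is $\cO(Q^{3/5}+P)$.
\item[(b)] Let $f$ be $(\nu,L_\nu)$-H\"older with $Q_\nu\ge1$, and put $R=Q_\nu^{6/(3+7\nu)}$. For $\lam=D^2/(R\eps)$ and $\kappa=4R^{2/3}$, the complexity is $\cO(R)$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) Take $\bar L=\kappa/\lam$ in \eqref{eq:hybrid}. Then $\xi\le\eps/4$ and $\kappa\xi\le3\lam M^2$. Since $K\le2D^2/(\lam\eps)$, we have $\kappa K\xi/\eps\le6P$ and $8\le\kappa\le16(Q+P)/K$. Hence \eqref{eq:total} implies \eqref{eq:cor}. For the stated $\lam$, \eqref{eq:cor} is $\cO((Q+P)^{3/5}+P)=\cO(Q^{3/5}+P)$.

(b) Take $\xi=\eps R^{-2/3}/4$ in \eqref{eq:holder}. Then
\[
\lam\bar L\le4\,Q_\nu^{\frac2{1+\nu}}R^{-1+\frac{2(1-\nu)}{3(1+\nu)}}=4R^{2/3}=\kappa,
\]
and every term in \eqref{eq:total} is $\cO(R)$.
\end{proof}

The range of $\lam$ and the value of $\kappa$ in (a) are those of \cite[Theorem 3.1]{LM24}, where the bound is $\cO(Q+P)$ up to a logarithm. So, with the parameters unchanged, removing the restart divides the smooth term by $K^{2/3}$.

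\section{Connections between restart and acceleration}

This section first shows that the exponent $3/5$ is exact and that restart MPB cannot match it. It then shows that Algorithm~\ref{alg:main} becomes optimal when its parameters are allowed to vary.

\subsection{Lower bounds with and without restart}

We fix $L$, $D$, and $\eps$, take $\delta=\eps/2$ and arbitrary constants $\lam,\kappa>0$, and set
\[
\bar K:=\frac{D^2}{\lam\eps}=\frac Q{\lam L}.
\]
The \emph{worst-case complexity} of a method is the supremum, over instances with $f$ being $L$-smooth and $\|w_0-x_*\|\le D$, of the number of iterations performed until some iterate is a $\eps$-solution.

Restart MPB may use either step 3 or the best-point test. Both tests have the form $U_j-m_j\le\delta$ with $\min\psi\le U_j\le\psi(x_j)$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:gaplow}
U_j-m_j\ge\frac1{2\lam}\|x_j-\hat x\|^2,\qquad\text{where }\hat x:=\argmin_{u\in\R^n}\psi(u).
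\end{equation}
Most of the argument needs only quadratics in one variable.

\begin{lemma}\label{lem:quad}
Let $9/\bar K\le\rho\le\lam L$ and $q:=1-(1+\rho)/(1+\kappa)$. Consider the instance $n=1$, $h\equiv0$, $f(x)=\rho x^2/(2\lam)$, $w_0=D$. Then no point with $|x|\ge D/2$ is a $\eps$-solution, and the following statements hold:
\begin{itemize}
\item[(a)] for both methods, the iterates of the first $\lfloor1/(2\rho)\rfloor$ cycles lie in $[D/2,D]$;
\item[(b)] for both methods, if $\rho\ge3$, then at every iteration $j\ge1$ of the first cycle with $|q|^{j-1}\ge1/2$, the test fails and $|x_j|\ge D/2$;
\item[(c)] if $\rho=4\bar K^{-1/3}\le1/2$ and $\kappa\ge1$, then each of the first $\lfloor1/(2\rho)\rfloor$ cycles of Algorithm~\ref{alg:main} has at least $2\kappa/5$ iterations.
\end{itemize}
\end{lemma}
\begin{proof}
If $|x|\ge D/2$, then $f(x)\ge\rho\bar K\eps/8>\eps$. In a cycle with center $w$, let $s_j$ be the slope of $\Gamma_j$ and put $r_j:=(1+\rho)x_j-w=(1+\rho)(x_j-\hat x)$. For $j\ge j_0$ we have $x_j=w-\lam s_j$, and hence $x_{j+1}=x_j-(1-\tau)r_j$. Therefore
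\begin{equation}\label{eq:r}
r_{j+1}=qr_j\quad(j\ge j_0),\qquad\text{and}\qquad r_1=-\rho^2w\ \text{ after a cold start}.
\end{equation}

(a) As long as all previous iterates lie in $[0,D]$, we have $\lam s_j\in[0,\rho D]$ and so $x_j\in[w-\rho D,w]$. By induction, the iterates of cycle $k\le1/(2\rho)$ lie in $[(1-k\rho)D,D]$.

(b) By \eqref{eq:r}, $|r_j|\ge\rho^2D/2$. Hence $|x_j|\ge(\rho^2/2-1)D/(1+\rho)\ge D/2$ and $|x_j-\hat x|\ge3\rho D/8$. Now \eqref{eq:gaplow} gives $U_j-m_j\ge9\rho^2\bar K\eps/128>\delta$.

(c) The function $f-\Gamma_j$ is a nonnegative quadratic. Its second derivative is $\rho/\lam$ and its derivative at $x_j$ is $r_j/\lam$, so $t_j\ge r_j^2/(2\lam\rho)$. A cycle can therefore end only when
\[
|r_j|\le b:=\sqrt{\lam\rho\eps}=\rho^2D/8 .
\]
In the first cycle, $|r_1|=8b$. In a later cycle, let $w^-$ be the previous center and let $r^-=(1+\rho)w-w^-$ be the last residual of the previous cycle. The warm start gives $x_0=2w-w^-$, so $r_0=(1+\rho)r^--\rho^2w$. Since $|r^-|\le b$ and $w\ge D/2$ by (a), we get $|r_0|\ge5b/2$. Note that $q\in(0,1)$. In either case, \eqref{eq:r} and Bernoulli's inequality show that the length $N$ of the cycle satisfies
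\[
\frac25\ge q^N\ge1-\frac{3N}{2(1+\kappa)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Assume $Q\ge10^4$. Then the following statements hold:
\begin{itemize}
\item[(a)] if $\kappa\ge1$, $\lam L\ge1$, and $\bar K\ge512$, the worst-case complexity of Algorithm~\ref{alg:main} is $\Omega(\bar K+\kappa\bar K^{1/3})$;
\item[(b)] for all $\lam,\kappa>0$, the worst-case complexity of Algorithm~\ref{alg:main} is $\Omega(Q^{3/5})$;
\item[(c)] for all $\lam,\kappa>0$, the worst-case complexity of restart MPB is $\Omega(Q)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Lemma~\ref{lem:quad}(a) with $\rho=9/\bar K$ gives the lower bound $\lfloor\bar K/18\rfloor$, for both methods and all $\lam,\kappa$. Lemma~\ref{lem:quad}(a) and (c) with $\rho=4\bar K^{-1/3}$ give the lower bound $(2\kappa/5)\lfloor\bar K^{1/3}/8\rfloor$. Together they prove (a).

Before turning to (b) and (c), we dispose of three cases in which both methods need $\Omega(Q)$ iterations.
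\begin{itemize}
\item If $\lam L\le27$, then the bound $\lfloor\bar K/18\rfloor$ is already $\Omega(Q)$.
\item If $\lam L>27$ and $\kappa\le\lam L/3$, take $\rho=\lam L$. Then $q\le-1$, and by Lemma~\ref{lem:quad}(b) no $\eps$-solution is ever found.
\item If $\kappa>\lam L/3$ and $\bar K<512$, take $\rho=1536/\bar K\in[3,\lam L]$. Then $1-q\le4\rho/(\lam L)=6144/Q<1$, so Lemma~\ref{lem:quad}(b) applies to all $j\le1+Q/12288$.
\end{itemize}
We may thus assume that $\kappa>\lam L/3>9$ and $\bar K\ge512$. In particular, $\kappa\bar K>Q/3$.

(b) By (a), the complexity is $\Omega(\bar K+Q\bar K^{-2/3})$, and $\max\{\bar K,Q\bar K^{-2/3}\}\ge Q^{3/5}$.

(c) We construct an instance on which every cycle repeats the work of the previous one. Let $N=1+\lfloor\kappa/9\rfloor\ge2$, and regard $q$ in Lemma~\ref{lem:quad} as a function of $\rho$. The quantity $q^{N-1}\rho^2-2-\rho$ is nonpositive at $\rho=2$. It is nonnegative at $\rho=3$, where $q^{N-1}\ge1-4(N-1)/(1+\kappa)\ge5/9$. Fix $\rho\in[2,3]$ at which it vanishes. On $\R^2$, let
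\[
f(a,y)=\frac{8\eps}Da+\frac\rho{2\lam}y^2,\qquad w_0=(D/2,y_0),
\]
and let $h$ be the indicator function of $\{a\ge0\}$. Then $f$ is $L$-smooth, $x_*=0$, and $\phi_*=0$.

Consider a cycle $k\le\bar K/32$, and let $y$ be the second coordinate of its center. For $j\ge1$, the first coordinate of $x_j$ equals $D/2-8kD/\bar K\ge D/4$, so $x_j$ is not a $\eps$-solution. By \eqref{eq:r}, its second coordinate equals $y(1-q^{j-1}\rho^2)/(1+\rho)$, which is $-y$ when $j=N$.

Let $\gamma(y)$ be the value of $U_N-m_N$ when this cycle is run for $N$ iterations regardless of the test. It does not depend on $k$, because $f$ is linear in $a$ and the constraint is inactive at the iterates. The function $\gamma$ is even and continuous, $\gamma(0)=0$, and $\gamma(y)\ge y^2/(2\lam)$ by \eqref{eq:gaplow}. We can therefore choose $y_0$ with $\gamma(y_0)=\delta$. Then $y_0^2\le D^2/\bar K$, and so $\|w_0\|\le D$.

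Suppose $|y|=|y_0|$. Lemma~\ref{lem:basic}(b) and (c), with $(\bar L,\xi)=(\rho/\lam,0)$, show that $m_j$ is nondecreasing and $U_j$ is nonincreasing for $j\ge1$. They also give $m_N-m_{N-1}\ge t_N/\kappa\ge\delta/\kappa$. Hence the test fails for $j<N$ and holds for $j=N$, and the next center has second coordinate $-y$. By induction, each of the first $\lfloor\bar K/32\rfloor$ cycles has $N\ge\kappa/9$ iterations. The total is $\Omega(\kappa\bar K)=\Omega(Q)$.
\end{proof}

\subsection{An accelerated method as an instance of HPE}

In Lemma~\ref{lem:quad}(c), the test demands final accuracy from the model while the center is still far from the solution. This suggests dropping the test. The next result shows that the model errors then become small by themselves.

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:A}, and run Algorithm~\ref{alg:main} with $\delta=\infty$, $\kappa_k=(k+3)/12$, and $\lam_k=\kappa_k/\bar L$, so that every cycle has one iteration. Then, for every $k\ge1$,
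\begin{equation}\label{eq:opt}
\phi(w_k)-\phi_*+\frac{\eta_k}4\le\frac{60\bar LD^2}{(k+3)(k+4)}+3k\xi .
\end{equation}
\end{theorem}
\begin{proof}
Put $F_k=\phi(w_k)-\phi_*$ and $p_k=\|u_k\|^2/(2\bar L)$. For $k\ge2$, Lemma~\ref{lem:basic}(b) gives $\kappa_k(m_1-m_0)\ge\eta_k-\xi$. Since $N_k=1$ and $\kappa_k(1-\tau_k)=\tau_k$, the inequalities of Lemma~\ref{lem:outer} imply
\begin{align}
\kappa_k(F_k-\eta_k)+\kappa_k^2p_k&\le\tfrac12\bar L(d_{k-1}^2-d_k^2)&&(k\ge1),\label{eq:a1}\\
F_k-\eta_k+2\kappa_kp_k&\le F_{k-1}-\tau_k\eta_{k-1}&&(k\ge2),\label{eq:a2}\\
\eta_k+\kappa_k^2p_k&\le\tau_k\eta_{k-1}+\kappa_k^2p_{k-1}+\xi&&(k\ge2).\label{eq:a3}
\end{align}
Define $\beta_k:=(k+2)(k+3)/24$ and
\[
\Phi_k:=\beta_{k+1}\left(F_k+\tau_{k+1}\eta_k+2\kappa_{k+1}^2p_k\right)+\tfrac12\bar Ld_k^2 .
\]
For $k\ge2$, adding \eqref{eq:a1}, \eqref{eq:a2}, and \eqref{eq:a3} with weights $1$, $\beta_k$, and $2\beta_k$ gives
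\[
(\beta_k+\kappa_k)F_k+(\beta_k-\kappa_k)\eta_k+(\kappa_k^2+2\beta_k\kappa_k+2\beta_k\kappa_k^2)p_k+\tfrac12\bar Ld_k^2\le\Phi_{k-1}+2\beta_k\xi .
\]
With $i=k+3\ge5$, we have $\beta_k+\kappa_k=\beta_{k+1}$ and
\begin{align*}
\beta_k-\kappa_k&=\frac{i(i-3)}{24}\ge\frac{i(i+1)^2}{24(i+13)}=\beta_{k+1}\tau_{k+1},\\
\kappa_k^2+2\beta_k\kappa_k+2\beta_k\kappa_k^2&=\frac{i^3(i+11)}{1728}\ge\frac{i(i+1)^3}{1728}=2\beta_{k+1}\kappa_{k+1}^2 .
\end{align*}
Hence $\Phi_k\le\Phi_{k-1}+2\beta_k\xi$ for $k\ge2$.

For $k=1$, the cold start and \eqref{eq:A} give $\eta_1\le p_1/9+\xi$. Then \eqref{eq:a1} yields $F_1+\frac29p_1\le\frac32\bar L(d_0^2-d_1^2)+\xi$. Since $\beta_2=5/6$, $\tau_2\le1/3$, and $2\kappa_2^2=25/72$, we obtain
\[
\Phi_1\le\frac56\left[2\left(F_1+\frac29p_1\right)+\frac\xi3\right]+\frac12\bar Ld_1^2\le\frac52\bar LD^2+2\xi .
\]
Therefore $\Phi_k\le\frac52\bar LD^2+3k\beta_{k+1}\xi$. Dividing by $\beta_{k+1}$ and using $\tau_{k+1}\ge1/4$ proves \eqref{eq:opt}.
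\end{proof}

For $L$-smooth $f$, Theorem~\ref{thm:opt} gives the complexity $\cO(\sqrt Q+1)$ without knowledge of $D$ or $\eps$. It also shows that the HPE conditions \eqref{eq:hpe} hold with the tolerance $240LD^2/k^2$ in place of $\delta$, although this is never checked.

The other classes are handled by fixing the number $k$ of cycles in advance. If $f$ is $(M,L)$-hybrid with $M>0$, take $\bar L=L+Mk^{3/2}/D$ in \eqref{eq:hybrid}. The right-hand side of \eqref{eq:opt} is then at most $60LD^2/k^2+66MD/\sqrt k$, so $k=\cO(\sqrt Q+P+1)$ suffices. If $f$ is $(\nu,L_\nu)$-H\"older, take $\xi=\eps/(6k)$ in \eqref{eq:holder}. Then $k=\cO(Q_\nu^{2/(1+3\nu)}+1)$ suffices. These are the optimal complexities of the respective classes \cite{lan12,NY,nesterov15}.

\subsection{The retained model as momentum}

The case $h\equiv0$ explains where the speed comes from. The retained model then has slope $u_{k-1}$, so cycle $k$ starts from
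\[
y_k=w_{k-1}+\frac{\lam_k}{\lam_{k-1}}(w_{k-1}-w_{k-2}),
\]
and Algorithm~\ref{alg:cycle} is the (sub)gradient method applied to $\psi$. Shifting the starting point of an inner solver by the displacement of the center is a warm start known from Catalyst \cite{catalyst}, where it is used to bound each inner loop separately. In the setting of Theorem~\ref{thm:opt}, the iteration reads
\[
w_k=(1-\tau_k)w_{k-1}+\tau_k\left(y_k-f'(y_k)/\bar L\right),
\]
which is a momentum recursion of Nesterov's type. Related readings of acceleration, as an approximate proximal point method and as a primal-dual method, appear in \cite{ahn} and \cite{lanzhou}. The analogy of \cite{liang25} is therefore literal in this case, since resetting the bundle model is the same operation as resetting the momentum. For general $h$, the retained model supplies the momentum while all iterates stay in $\dom h$.

It is also worth isolating what the analysis asks of the model. Complexity analyses of bundle methods normally require the new model to be large enough. Ours also requires, through \eqref{eq:cap}, that it does not grow too fast. Affinity plays no role in the upper bounds. The proofs of Theorems~\ref{thm:main} and \ref{thm:opt} remain valid if, in the cycles $k\ge2$, the cut $\ell_f(\cdot;x_{j-1})$ in step 1 is replaced by any convex function between that cut and $f$, such as a cutting-plane model. The usual two-cut and multi-cut updates need not satisfy \eqref{eq:cap}, and our results make no claim about them.

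\section{Concluding remarks}

This paper shows that the restart in one-cut MPB has a polynomial cost. Under the best constant parameters, removing it lowers the complexity exponent for smooth problems from $1$ to exactly $3/5$. With growing stepsizes and single-iteration cycles, the same method is optimal for smooth, nonsmooth, hybrid, and H\"older problems.

Some questions remain. The parameter $\kappa$ is chosen from the smoothness constants, and it would be useful to combine our analysis with the backtracking of \cite{LM24}. The exponent $6/(3+7\nu)$ is exact for $\nu=1$ by Theorem~\ref{thm:lower} and for $\nu=0$ by the oracle lower bound \cite{NY}, but we have no matching lower bound in between. Finally, the price of the restart under strong convexity is not determined here.

\appendix

\section{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The function $\Psi_j$ is $\lam^{-1}$-strongly convex with minimizer $x_j$, and $\Gamma_j\le f$ by induction.

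(b) Let $\Delta=\|x_{j+1}-x_j\|^2/(2\lam)$. Using step 1 of Algorithm~\ref{alg:cycle}, statement (a), \eqref{eq:A}, and $(1-\tau)\kappa=\tau$, we have
\begin{align}
m_{j+1}&=\tau\Psi_j(x_{j+1})+(1-\tau)\left[\psi(x_{j+1})-f(x_{j+1})+\ell_f(x_{j+1};x_j)\right]\notag\\
&\ge\tau(m_j+\Delta)+(1-\tau)\left[\psi(x_{j+1})-\kappa\Delta-\xi\right]\notag\\
&=\tau m_j+(1-\tau)\left[\psi(x_{j+1})-\xi\right].\label{eq:ascent}
\end{align}
Multiplying by $1+\kappa$ and rearranging gives (b).

(c) We have $m_{j+1}\le\Psi_{j+1}(x_j)=\tau m_j+(1-\tau)\psi(x_j)$. Comparing this with \eqref{eq:ascent} gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Put $S_j=m_i-m_j$, and let $j_0<j\le i$. Lemma~\ref{lem:basic}(a) gives $m_i\le\psi(x_j)$, so $t_j\ge S_j$. Since also $t_j>\delta\ge2\xi$, we have $t_j-\xi\ge t_j/2\ge(S_j+\delta)/4$. By Lemma~\ref{lem:basic}(b),
\[
S_{j-1}+\delta\ge\left(1+\frac1{4\kappa}\right)(S_j+\delta).
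\]
The claimed inequality follows from $S_i=0$ and $\ln(1+1/(4\kappa))\ge1/(4\kappa+1)\ge1/(5\kappa)$. The cycle is finite because $m_i\le\min\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cold}]
Let $H=\ell_f(\cdot;w)+h$, $\alpha=1/(2\kappa)$, and $v=(1-\alpha)x_*+\alpha x_1$. By \eqref{eq:A}, the convexity of $H$, and $H(x_*)\le\phi_*$,
\begin{align*}
\phi_*\le\phi(v)&\le H(v)+\frac\kappa{2\lam}\|v-w\|^2+\xi\\
&\le(1-\alpha)\phi_*+\alpha H(x_1)+\frac\kappa\lam\left(\|x_*-w\|^2+\alpha^2\|x_1-w\|^2\right)+\xi\\
&=(1-\alpha)\phi_*+\alpha m_1+\frac\kappa\lam\|x_*-w\|^2+\xi .
\end{align*}
Hence $\phi_*-m_1\le2\kappa^2\|x_*-w\|^2/\lam+2\kappa\xi$. The lemma follows because $\min\psi\le\phi_*+\|x_*-w\|^2/(2\lam)$.
\end{proof}

\end{document}
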